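# Spatial Smoothing Beyond the Root-T Rate in Dynamic Spatio-Temporal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dynamic model is observed at $N$ sites over $T$ periods. Its parameters vary smoothly over a fixed $d$-dimensional region, and its noise is independent over time with an unknown spatial covariance. Local least squares generally leaves a variance term of order $1/T$, however large $N$ is. We give conditions under which this term can be removed.

For linear models with a nonsingular noise covariance, under a mixing or a state-space condition and a limit on the number of pooled sites, we construct an asymptotically normal estimator with the variance of known-covariance generalized least squares. For uniformly stable Gaussian autoregressions with site-specific coefficients, it can pool $o(T/\log^8T)$ sites. Its variance for the lag coefficients is then at most that for independent sites, and no nugget effect is needed.

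For linear, smooth nonlinear and threshold models whose regression gradient has a nugget effect, a second estimator attains the rate $(NT)^{-\beta/(2\beta+d)}+T^{-1}$ for $\beta$-Hölder parameters. This requires a regular design, $N\ge T^{d/(2\beta)}$, moment and mixing conditions and, for nonlinear models, single-site pilot estimators. The rate is minimax when also $N\le e^T$.

KEY WORDS: Fixed-domain asymptotics; Generalized least squares; Minimax rate; Nugget effect; Spatial smoothing; Threshold model.

## 1 Introduction

When time series are recorded at many nearby sites, it is natural to estimate their dynamics by pooling over space. Zhang, Yao, Tong and Stenseth (2003), henceforth ZYTS, studied this problem on a fixed planar region. Their noise is the sum of a spatially continuous component with variance $\sigma_1^2$ and a nugget with variance $\sigma_0^2$. For linear models, their Theorem 1 gives local linear least squares a bias of order $h^2$ and the variance

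$$
\frac1T\Big\{\sigma_1^2A^{-1}A_0A^{-1}+\frac{\nu\,\sigma_0^2}{Nh^2f(s_0)}A^{-1}\Big\}. \tag{1.1}
$$

Here $h$ is the bandwidth, $f$ is the sampling intensity and $\nu=\int K^2$ for the kernel $K$. The matrix $A$ is the second moment of the regressors, and $A_0$ is its spatially continuous part. Unless the first term vanishes, the rate is $T^{-1/2}$, as it is for a single site.

Lu, Tjøstheim and Yao (2008) found that a nugget effect is necessary for their spatial smoothers to reduce variance. Lu, Steinskog, Tjøstheim and Yao (2009) extended the approach to adaptive varying-coefficient models. For a mean function the root-$T$ limit is unavoidable (Cai and Yuan, 2011).

Faster rates for regression coefficients are known under additional structure. Hjellvik and Tjøstheim (1999) assume one common noise term, and Moon and Weidner (2017) assume finitely many strong factors. Armstrong, Weidner and Zeleneev (2023) allow weak factors but exclude lagged responses. Datta and Stein (2025) recover a constant slope by differencing a rough covariate. Versions of Zellner's (1962) estimator with many equations use sparse or otherwise structured covariances (Tan, Chiong and Moon, 2018; Yin, Safikhani and Michailidis, 2021).

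We impose no such structure on the noise covariance, and we keep two features of the ZYTS model that make this difficult. First, the coefficients differ between sites, so a linear transformation that decorrelates the sites destroys the form of the model. Second, the regressors contain lagged responses, so weights computed from the whole sample are correlated with the errors.

Theorem 1 gives an efficient, asymptotically normal estimator for linear models. It needs a nonsingular noise covariance and either a mixing or a state-space condition, each with a limit on the number of pooled sites. For stable Gaussian autoregressions with $d=2$ and $N=T$, the error in twice differentiable lag coefficients falls from $T^{-1/2}$ to $T^{-2/3}$, with or without a nugget. Theorem 2 assumes a nugget in the regression gradient, together with design, moment, mixing and pilot conditions. It also covers smooth nonlinear models and threshold models with unknown thresholds, for which ZYTS prove no result. Theorem 3 shows that its rate is optimal for $T^{d/(2\beta)}\le N\le e^T$.

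Several devices are borrowed. Processing data backwards in time to obtain a martingale is the idea of reverse experience replay (Jain, Kowshik, Nagaraj and Netrapalli, 2021), and is related to the decorrelation of Deshpande, Mackey, Syrgkanis and Taddy (2018). The weights of our second estimator come from the forward algorithm of Vovk (2001) and Azoury and Warmuth (2001). Armstrong et al. (2023) also use weights with small spectral norm. Our variance comparison rests on an inequality of Fiedler (1961).

Section 2 defines the models and estimators, and Section 3 states the results. The proofs are in the appendix.

## 2 Methodology

### 2.1 Model

We observe $(Y_t(s),X_t(s))$ for $1\le t\le T$ at $N$ fixed sites in $\mathbb R^d$. The linear model is

$$
Y_t(s)=X_t(s)'\theta(s)+\varepsilon_t(s),\qquad \theta(s)\in\mathbb R^p. \tag{2.1}
$$

The nonlinear model is

$$
Y_t(s)=\mu(s)+g\{X_t(s),\theta(s),r(s)\}+\varepsilon_t(s). \tag{2.2}
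$$

Here $g$ equals a known function $g_1\{X_t(s),\theta(s)\}$ when $V_t(s)\le r(s)$, and a known function $g_2\{X_t(s),\theta(s)\}$ otherwise. The threshold variable $V_t(s)$ is a coordinate of $X_t(s)$. Taking $g_1=g_2$ gives a model without a threshold. We write $\dot g$ for the gradient in $\theta$.

**A1** The regressors and the noise are jointly strictly stationary in $t\in\mathbb Z$. There is a filtration $\{\mathcal F_t\}$ for which $X_t(\cdot)$ is $\mathcal F_{t-1}$-measurable, while $\varepsilon_t(\cdot)$ is $\mathcal F_t$-measurable, independent of $\mathcal F_{t-1}$, and has mean zero and finite variances.

This is the temporal structure in condition C1 of ZYTS. We do not assume their decomposition of the noise, or any continuity of its covariance.

Let $s_1,\dots,s_m$ be the sites within distance $h$ of the target $s_0$, and put $u_i=(s_i-s_0)/h$. Stack the responses, errors, regressors and parameters at these sites as $Y_t$, $\varepsilon_t$, $x_t$ and $\theta$. Let $D_t$ be the $m\times mp$ block diagonal matrix with blocks $X_t(s_i)'$, so that (2.1) reads $Y_t=D_t\theta+\varepsilon_t$. Define

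$$
\Sigma=E\varepsilon_t\varepsilon_t',\qquad G=(G_{ij})=Ex_tx_t',\qquad J=E(D_t'\Sigma^{-1}D_t),
$$

where $G_{ij}$ is a $p\times p$ block and $J$ is used only when $\Sigma$ is nonsingular. Inequalities between symmetric matrices are in the non-negative definite order. The estimators use generalized inverses when necessary.

### 2.2 Estimation in the linear model

Put $L=\lceil\log T\rceil$ and $\ell=\lfloor T/L^2\rfloor$. Cut the time axis into consecutive blocks $I_0,I_1,\dots,I_L$, in that order. All have length $\ell$ except $I_1$, whose length is $T_1=T-L\ell=T\{1+o(1)\}$.

On $I_0$, regress $Y_t$ on the whole vector $x_t$ without restrictions. Let $\hat\Sigma$ be the average outer product of the residuals, and set

$$
\hat J_k=\frac1{|I_k|}\sum_{t\in I_k}D_t'\hat\Sigma^{-1}D_t,\qquad
\theta^{(L+1)}=\hat J_0^{-1}\frac1\ell\sum_{t\in I_0}D_t'\hat\Sigma^{-1}Y_t .
$$

Then take one scoring step on each remaining block, going backwards in time:

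$$
\theta^{(k)}=\theta^{(k+1)}+\hat J_0^{-1}\frac1{|I_k|}\sum_{t\in I_k}D_t'\hat\Sigma^{-1}(Y_t-D_t\theta^{(k+1)}),\qquad k=L,\dots,1. \tag{2.3}
$$

Write $\bar\theta=\theta^{(1)}$, with blocks $\bar\theta(s_i)$. The smoothed estimator is

$$
\hat\theta(s_0)=\sum_{i=1}^m\omega_i\bar\theta(s_i),
$$

where the $\omega_i$ are the local linear weights for a kernel $K$.

### 2.3 Estimation in the nonlinear model

Fix a smoothness $\beta>0$, and let $P(u)$ be the vector of monomials of degree less than $\beta$. Put

$$
\tau=h^\beta+(mT)^{-1/2}.
$$

*Pilot.* Choose the $\dim P$ sites in the window that maximize $|\det(P(u_i))|$. At each of them, estimate $(\mu,\theta,r)$ from the periods $t\le T/2$. Interpolate these estimates by polynomials $\mu^0,\theta^0,r^0$ of degree less than $\beta$. If $g$ is linear in $\theta$ and there is no threshold, take the pilot to be zero.

*Working data.* For $t>T/2$ and a constant $C_1$, let $\chi_{ti}=1\{|V_t(s_i)-r^0(s_i)|>C_1\tau\}$. Without a threshold, set $\chi_{ti}=1$. Define a vector $\tilde Y_t$ and a matrix $\tilde Z_t$ by their $i$th rows:

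$$
\begin{aligned}
\tilde Y_{ti}&=\chi_{ti}\big[Y_t(s_i)-\mu^0(s_i)-g\{X_t(s_i),\theta^0(s_i),r^0(s_i)\}\big],\\
\tilde Z_{ti}&=\chi_{ti}\,\dot g\{X_t(s_i),\theta^0(s_i),r^0(s_i)\}'\otimes P(u_i)'.
\end{aligned}
$$

Let $\Pi$ be the orthogonal projection in $\mathbb R^m$ that annihilates exactly the vectors $(a'P(u_i))_{i\le m}$, and put $Z_t=\Pi\tilde Z_t$.

*Weighted step.* Define

$$
W_t=\Big(I+\frac1T\sum_{T/2<j\le t}Z_jZ_j'\Big)^{-1},\qquad
\hat b=\Big(\sum_{t>T/2}Z_t'W_tZ_t\Big)^{-1}\sum_{t>T/2}Z_t'W_t\tilde Y_t. \tag{2.4}
$$

Regard $\hat b$ as the coefficient vector of an $\mathbb R^p$-valued polynomial $\hat b(u)$. The estimator is $\check\theta(s_0)=\theta^0(s_0)+\hat b(0)$.

### 2.4 Bandwidth selection

For $\check\theta$ we use

$$
h=\min\{C_0(NT)^{-1/(2\beta+d)},\ (c_0T/N)^{1/d}\}, \tag{2.5}
$$

with $C_0$ large and $c_0$ small. The first term is the usual choice for $NT$ independent observations. The second keeps the number of pooled sites below a small multiple of $T$. We do not study data-driven choices.

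## 3 Asymptotic properties

Limits are taken as $T\to\infty$. The sites and the law of the data may change with $T$, but $d$, $p$ and the constants in the conditions may not. The results are therefore uniform over the models that satisfy the conditions. The letters $C$ and $c$ denote positive constants.

### 3.1 Efficient smoothing

Let $z_t=(x_t',\varepsilon_t')'$. We need one of the following two conditions.

**A2** For some $\kappa>2$, the process $\{z_t\}$ is $\alpha$-mixing with $\sum_k\alpha(k)^{1-2/\kappa}\le C$, and $\|a'z_t\|_{L^{2\kappa}}\le C\|a'z_t\|_{L^2}$ for every $a$. Further, $m^2\log^5T=o(T)$.

**A3** The vector $z_t$ is an affine function of a stationary process $\zeta_t=F\zeta_{t-1}+Be_t$ of dimension at most $Cm$. The spectral radius of $F$ is at most $\rho<1$. The $e_t$ are i.i.d. with mean zero and identity covariance, and satisfy the Poincaré inequality $\operatorname{Var}\psi(e_t)\le CE|\nabla\psi(e_t)|^2$ for smooth $\psi$. Further, $m\log^8T=o(T)$.

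Gaussian innovations satisfy this Poincaré inequality. Neither condition restricts the eigenvalues of $\Sigma$ or $G$.

**Theorem 1.** *In model (2.1), assume A1 and either A2 or A3. Let $\Sigma$ and all $G_{ii}$ be nonsingular. For a deterministic $w=(w_1',\dots,w_m')'\ne0$, put $\gamma^2=w'J^{-1}w$.*

*(i) We have*

$$
\sqrt T\,w'(\bar\theta-\theta)/\gamma\xrightarrow{D}N(0,1),\qquad w'\hat J_0^{-1}w/\gamma^2\xrightarrow{P}1.
$$

*(ii) We have $\gamma^2\le\sum_{i,j}\Sigma_{ij}\,w_i'G_{ii}^{-1}G_{ij}G_{jj}^{-1}w_j$.*

*(iii) Suppose that one of the following holds.*

- *(a) $G\ge\operatorname{diag}(B_1,\dots,B_m)$ for some matrices $B_i\ge0$.*
- *(b) Each $X_t(s)$ is a constant plus a linear filter of the past noise at the site $s$, and $B_i=\operatorname{Var}X_t(s_i)$.*
- *(c) The noise is Gaussian, each $X_t(s)$ is any function of the past noise at the site $s$, and $B_i=\operatorname{Var}X_t(s_i)$.*

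*If every $w_i$ lies in the range of $B_i$, then, with $+$ denoting the Moore–Penrose inverse,*

$$
\gamma^2\le\sum_{i=1}^m\Sigma_{ii}\,w_i'B_i^{+}w_i. \tag{3.1}
$$

The bound (3.1) has no cross terms, however strongly the sites are correlated. To apply it to smoothing, we use a local form of the design condition of ZYTS.

**A4** The kernel $K$ is a continuous symmetric density supported in the unit ball, and $h\to0$. For some $f(s_0)>0$ and every continuous $\psi$ with compact support, $(Nh^d)^{-1}\sum_s\psi\{(s-s_0)/h\}\to f(s_0)\int\psi$, the sum being over all sites.

**Corollary 1.** *Consider the stationary autoregression*

$$
Y_t(s)=\mu(s)+\sum_{k=1}^{p-1}\phi_k(s)Y_{t-k}(s)+\varepsilon_t(s).
$$

*Let $\phi=(\phi_k)$ be a fixed twice continuously differentiable function, with all companion matrices of spectral radius at most $\rho<1$. Let $\varepsilon_t=\Sigma^{1/2}e_t$, with $e_t$ as in A3 and $\Sigma$ any nonsingular covariance matrix. Assume A4 and $Nh^d\log^8T=o(T)$. Then, for each fixed $a\ne0$,*

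$$
a'\{\hat\phi(s_0)-\phi(s_0)\}=\tfrac12h^2a'b(s_0)+o(h^2)+\gamma T^{-1/2}\xi,\qquad \xi\xrightarrow{D}N(0,1),
$$

*where $b(s_0)=\sum_{j,k}\partial_j\partial_k\phi(s_0)\int y_jy_kK(y)\,dy$ and*

$$
\gamma^2\le\{1+o(1)\}\frac{\nu}{Nh^df(s_0)}\,a'R(s_0)^{-1}a. \tag{3.2}
$$

*Here $R(s)$ is the covariance matrix of the lag vector under unit noise variance. Equality holds in (3.2) when $\Sigma$ is diagonal.*

**Remark 1.** Take $d=2$ and a first-order autoregression. The first term of (1.1) gives the slope the variance $(1-\phi^2)\sigma_1^4/\{(\sigma_1^2+\sigma_0^2)^2T\}$. Corollary 1 has the same bias, and its whole variance is asymptotically at most $(1-\phi^2)\nu/\{NTh^2f(s_0)\}$. With $h\asymp(NT)^{-1/6}$, the error is $O_P\{(NT)^{-1/3}\}$ whenever $T=o(N^2)$ and $N=o(T^2/\log^{12}T)$.

The need for a nugget in Remark 2 of ZYTS and in Lu et al. (2008) is thus a property of their smoothers. Normality also holds without the spatial stationarity anticipated in Remark 3 of ZYTS.

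**Remark 2.** The quantity $\gamma^2$ is the variance of generalized least squares with $\Sigma$ known. The bound in (ii) is the variance for smoothed single-site least squares. Under the conditions of ZYTS and A4, it reduces in the limit to the first term in the braces of (1.1). So that term is never exceeded, even for an intercept, which (3.1) does not cover.

Case (a) is the nugget in the regressors described by their condition C6. Case (c) includes nonlinear autoregressions that are linear in their parameters. Nonsingularity of $\Sigma$ cannot be dropped, since all sites could then carry the same series.

### 3.2 The optimal rate

For model (2.2), put $U_t(s)=\dot g\{X_t(s),\theta(s),r(s)\}$, and let $U_t$ stack these vectors over the window.

**A5** Whenever $CN^{-1/d}\le h\le1/C$, we have $Nh^d/C\le m\le CNh^d$ and $m^{-1}\sum_iP(u_i)P(u_i)'\ge I/C$. Each component of $\mu$, $\theta$ and $r$ differs from a polynomial of degree less than $\beta$ by at most $C|s-s_0|^\beta$.

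**A6** The functions $g_1,g_2$ are twice continuously differentiable in $\theta$. Their first and second derivatives at $X_t(s)$, for parameters within distance 1 of $\theta(s)$, are bounded by some $\Lambda_t(s)\ge1$. We have $E\Lambda_t(s)^2+E\varepsilon_t(s)^2\le C$. If there is a threshold, then for all sites $s,s'$ and all $y>0$,

$$
E\big[\Lambda_t(s')^2\,1\{|V_t(s)-r(s)|\le y\}\big]\le Cy.
$$

**A7** The matrix $G_U=EU_tU_t'$ satisfies $G_U\ge cI$. Each entry of the average $\hat G_U$ of $U_tU_t'$ over $t>T/2$ has variance at most $C/T$.

**A8** Uniformly over sites, the single-site pilot estimators of $\mu$ and $\theta$ have errors $O_P(T^{-1/2})$, and that of $r$ has error $O_P(T^{-1})$. This condition is omitted when $g$ is linear in $\theta$ and there is no threshold.

Regular grids satisfy the design part of A5. The first part of A7 is the nugget effect. For linear models, its second part follows by Davydov's inequality from the moment and mixing condition C3 of ZYTS, imposed on pairs of sites. The rates in A8 are the classical ones for a single series; see Chan (1993) for threshold autoregressions. Put

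$$
\tau_{NT}=(NT)^{-\beta/(2\beta+d)}+T^{-1}.
$$

**Theorem 2.** *In model (2.2), assume A1 and A5–A8. For each $\eta>0$ there are constants $C_1,C_2,c_1$ such that, if $C_1\le m\le c_1T$ and $h\le c_1$,*

$$
\Pr\big[\,|\check\theta(s_0)-\theta(s_0)|>C_2\{h^\beta+(mT)^{-1/2}\}\big]\le\eta .
$$

*In particular, if $N\ge T^{d/(2\beta)}$ and $T$ is large, the bandwidth (2.5) with suitable $C_0,c_0$ gives an error at most $C_3\tau_{NT}$ with probability at least $1-\eta$. The constants depend only on $\eta$ and the conditions.*

Let $\mathcal M$ be the class of stationary Gaussian models $Y_t(s)=\phi(s)Y_{t-1}(s)+\varepsilon_t(s)$ with two properties. The function $\phi$ lies in a fixed Hölder ball of order $\beta$, with $|\phi|\le1/2$. The $N\times N$ noise covariance is at least $I$, with diagonal entries at most 5.

**Theorem 3.** *Assume the design part of A5 and $T^{d/(2\beta)}\le N\le e^T$. There is $c>0$ such that, for all large $T$ and every estimator $\phi^*$,*

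$$
\sup_{\mathcal M}\Pr\{|\phi^*-\phi(s_0)|\ge c\,\tau_{NT}\}\ge1/4 .
$$

**Remark 3.** The class $\mathcal M$ satisfies the conditions of Theorem 2. Indeed $G_U\ge\Sigma\ge I$, and the variance bound in A7 follows from the Gaussian fourth-moment formula. Hence $\tau_{NT}$ is the minimax rate. For $\beta=d=2$ it equals $(NT)^{-1/3}$ in order up to $N\asymp T^2$, and $1/T$ thereafter.

Every noise covariance in $\mathcal M$ is a unit nugget plus a non-negative definite matrix, and such a matrix extends to a continuous covariance function. The lower bound therefore holds within the noise structure of ZYTS. Like their conditions, it imposes no common modulus of continuity.

**Remark 4.** Without a nugget we obtain this rate only up to a logarithm. For the autoregressions of Corollary 1, assume A5 and $N\ge T^{d/(2\beta)}$. Use local polynomial least squares weights, which are $O(1/m)$, and replace $c_0T$ by $T/\log^9T$ in (2.5). Theorem 1 then gives the error $O_P\{(NT)^{-\beta/(2\beta+d)}+T^{-1}\log^{9/2}T\}$.

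**Remark 5.** The muskrat and mink equations (5.1) and (5.2) of ZYTS have the form (2.2). Take $\mu$ to be the lower-regime intercept, and let $\theta$ consist of the intercept difference and the four slopes. If the regressors are independent across sites given some $\sigma$-field $\mathcal G$, then

$$
G_U\ge\operatorname{diag}\big[E\operatorname{Var}\{U_t(s_i)\mid\mathcal G\}\big].
$$

Each block is positive definite when $X_t(s_i)$ has a positive conditional density, because no nontrivial combination of the five coordinates of $U_t(s_i)$ is constant. This is how a nugget in the population counts gives the first part of A7.

## Appendix – Proofs

We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For an $m\times m$ matrix $S$ and a matrix $M$ with $p\times p$ blocks, put $S*M=(S_{ij}M_{ij})$. By the Schur product theorem, $S*M\ge0$ when $S\ge0$ and $M\ge0$. Note that

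$$
D_t'SD_t=S*(x_tx_t'),\qquad J=\Sigma^{-1}*G .
$$

In particular $J\ge\|\Sigma\|^{-1}\operatorname{diag}(G_{ii})>0$ in Theorem 1.

### A.1 Sample second moments

**Lemma 1.** *Under A2 or A3, $\|a'z_t\|_{L^4}\le C\|a'z_t\|_{L^2}$ for every $a$. Moreover, there is a deterministic $\delta=o(1/L)$ such that the event*

$$
\mathcal E:\quad (1-\delta)Ez_tz_t'\le\frac1{|I_k|}\sum_{t\in I_k}z_tz_t'\le(1+\delta)Ez_tz_t'\quad\text{for }k=0,\dots,L
$$

*has probability tending to one.*

*Proof under A2.* The moment bound is assumed. Standardize $z_t$ on the range of $Ez_tz_t'$, so that its second moment is the identity. Products of two coordinates then have bounded $\kappa$th moments. By Davydov's inequality, the error of each block average has expected squared Frobenius norm at most $Cm^2/\ell$. Thus $\Pr(\mathcal E^c)\le Cm^2L^3/(T\delta^2)$, which tends to zero if $\delta L\to0$ slowly enough.

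*Proof under A3.* We use a moment inequality of Huang and Tropp (2021, Section 7). Let $e$ satisfy a Poincaré inequality with constant $C$, let $\Psi(e)$ be a symmetric matrix with polynomial entries, and put $\Gamma\Psi=\sum_j(\partial_j\Psi)^2$. For odd $q$,

$$
\{E\operatorname{tr}(\Psi-E\Psi)^{2q}\}^{1/(2q)}\le C'q\,\{E\operatorname{tr}(\Gamma\Psi)^q\}^{1/(2q)}. \tag{A.1}
$$

We recall the argument. Product measures retain the Poincaré constant. Put $\Phi=\Psi(e)-\Psi(e^*)$, where $e^*$ is an independent copy of $e$. Then $E\Phi^q=0$ by symmetry, and the Poincaré inequality applied to each entry gives

$$
E\operatorname{tr}\Phi^{2q}\le C\sum_jE\|\partial_j(\Phi^q)\|_F^2\le2Cq^2E\operatorname{tr}(\Phi^{2q-2}\,\Gamma\Phi).
$$

The second step follows by writing the derivative in an eigenbasis of $\Phi$. The inequalities of Hölder and Jensen now give (A.1).

The scalar case shows that every linear form in the innovations has $L^{2q}$ norm at most $Cq$ times its $L^2$ norm. This proves the moment bound. It also justifies applying (A.1) to infinite sums of innovations, by truncation.

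The range of $\operatorname{Var}\zeta_t$ is invariant under $F$. After restricting to it and changing basis, we may assume $\operatorname{Var}\zeta_t=I_n$, where $n\le Cm$. The spectral radius is still at most $\rho$, so

$$
|E\zeta_t'\zeta_j|=|\operatorname{tr}F^{|t-j|}|\le n\rho^{|t-j|}.
$$

Take a block of length $k\in[\ell,T]$, relabelled $1,\dots,k$, and let $\mathbf Z$ be the matrix with rows $\zeta_t'$. Bounding row sums gives $\|E\mathbf Z\mathbf Z'\|\le Cm$. Let $q$ be the smallest odd integer that is at least $L$, and put

$$
S=\sup_\lambda\Big|\sum_{t=1}^ke^{\mathrm it\lambda}\zeta_t\Big| .
$$

For each $\lambda$, the sum has second moment at most $Ckm$. By Minkowski's inequality, its $L^{2q}$ norm is at most $Cq\sqrt{km}$. Bernstein's inequality for trigonometric polynomials bounds $S$ by twice the maximum over $7k$ equally spaced frequencies. Since $(7k)^{1/(2q)}\le C$,

$$
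\|S\|_{L^{2q}}\le Cq\sqrt{km}. \tag{A.2}
$$

Write $\mathbf Z=\sum_j\epsilon_j\mathbf B_j$, where the $\epsilon_j$ are the scalar coordinates of the innovations and the $\mathbf B_j$ are deterministic. For $\Psi=\mathbf Z'\mathbf Z$,

$$
\Gamma\Psi\le2\mathbf Z'\Big(\sum_j\mathbf B_j\mathbf B_j'\Big)\mathbf Z+2\sum_j\mathbf B_j'\mathbf Z\mathbf Z'\mathbf B_j .
$$

Here $\sum_j\mathbf B_j\mathbf B_j'=E\mathbf Z\mathbf Z'$. For a unit vector $a$, the spectral measure $\pi_a$ of $a'\zeta_t$ is a probability measure, and

$$
\sum_j|\mathbf Z'\mathbf B_ja|^2=\int\Big|\sum_te^{\mathrm it\lambda}\zeta_t\Big|^2\pi_a(d\lambda)\le S^2 .
$$

Thus $\|\Gamma\Psi\|\le Cm\|\Psi\|+2S^2$.

Let $\Delta$ be the $L^{2q}$ norm of $\|\Psi-kI\|$. By (A.1), (A.2) and $n^{1/(2q)}\le C$,

$$
\Delta\le Cq\{m(k+\Delta)+q^2km\}^{1/2}.
$$

Solving gives $\Delta\le Cq^2(\sqrt{km}+m)$, and hence $\Delta/k\le CL^3\sqrt{m/T}$. The block mean of $\zeta_t$ has length at most $S/k$, so it obeys the same bound.

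By Markov's inequality, with probability at least $1-2T^{-2}$ the sample second moment of $(1,\zeta_t')'$ is within $\delta=CL^3\sqrt{m/T}=o(1/L)$ of the identity. Since $z_t$ is linear in this vector, a union bound over the blocks completes the proof. ∎

### A.2 Proof of Theorem 1

**Part (i).** Normalize $w$ so that $\gamma=1$. Put $v=J^{-1}w$ and $|a|_J^2=a'Ja$, so that $|v|_J=1$.

By A1, $Ez_tz_t'=\operatorname{diag}(G,\Sigma)$. Since $a'Y_t-a'\varepsilon_t$ is linear in $x_t$,

$$
a'\hat\Sigma a=\min_b\ \ell^{-1}\sum_{t\in I_0}(a'\varepsilon_t-b'x_t)^2 .
$$

On $\mathcal E$ we therefore have $(1-\delta)\Sigma\le\hat\Sigma\le(1+\delta)\Sigma$. The Schur product theorem then gives

$$
(1-3\delta)J\le\hat J_k\le(1+3\delta)J,\qquad k=0,\dots,L. \tag{A.3}
$$

This proves the consistency of the variance estimator.

Put $\xi_k=|I_k|^{-1}\sum_{t\in I_k}D_t'\hat\Sigma^{-1}\varepsilon_t$. By (2.3),

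$$
\theta^{(k)}-\theta=(I-\hat J_0^{-1}\hat J_k)(\theta^{(k+1)}-\theta)+\hat J_0^{-1}\xi_k,
$$

and $\theta^{(L+1)}-\theta=\hat J_0^{-1}\xi_0$. Define $v_1=\hat J_0^{-1}w$ and $v_{k+1}=(I-\hat J_0^{-1}\hat J_k)v_k$. Iterating the recursion gives, on $\mathcal E$,

$$
w'(\bar\theta-\theta)=\sum_{k=1}^Lv_k'\xi_k+v_{L+1}'\xi_0 . \tag{A.4}
$$

The vector $v_k$ depends only on the blocks $I_0,\dots,I_{k-1}$. The sum in (A.4) is therefore a martingale transform of the noise. This is the purpose of the backward order. By (A.3), on $\mathcal E$,

$$
|v_1-v|_J\le C\delta,\qquad |v_k|_J\le2(C\delta)^{k-1}.
$$

We use the following consequence of stopping and Chebyshev's inequality. If $a_t$ is $\mathcal F_{t-1}$-measurable and $y,y_0>0$, then

$$
\Pr\Big(\Big|\sum_ta_t'\varepsilon_t\Big|>y\Big)\le y_0/y^2+\Pr\Big(\sum_ta_t'\Sigma a_t>y_0\Big). \tag{A.5}
$$

On $\mathcal E$, the terms of (A.4) with $2\le k\le L$ have total conditional variance at most

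$$
C\ell^{-1}\sum_{k\ge2}|v_k|_J^2\le C\delta^2L^2/T=o(1/T).
$$

By (A.5), their sum is $o_P(T^{-1/2})$. For the last term of (A.4), the Cauchy–Schwarz inequality gives, on $\mathcal E$,

$$
|v_{L+1}'\xi_0|^2\le(v_{L+1}'\hat J_0v_{L+1})\ \ell^{-1}\sum_{t\in I_0}\varepsilon_t'\hat\Sigma^{-1}\varepsilon_t\le C(C\delta)^{2L}m=o(1/T).
$$

It remains to treat $k=1$. The difference between $v_1'\xi_1$ and $T_1^{-1}\sum_{I_1}v'D_t'\Sigma^{-1}\varepsilon_t$ is a martingale transform with coefficients

$$
a_t=T_1^{-1}\{\hat\Sigma^{-1}D_t(v_1-v)+(\hat\Sigma^{-1}-\Sigma^{-1})D_tv\}.
$$

On $\mathcal E$ we have $\|\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}-I\|\le2\delta$, so $\sum a_t'\Sigma a_t\le C\delta^2/T_1$. With $b_t=\Sigma^{-1/2}D_tv$, it follows that

$$
\sqrt T\,w'(\bar\theta-\theta)=\{1+o(1)\}\,T_1^{-1/2}\sum_{t\in I_1}b_t'\Sigma^{-1/2}\varepsilon_t+o_P(1).
$$

The conditional variance $T_1^{-1}\sum_{I_1}|b_t|^2$ lies in $[1-\delta,1+\delta]$ on $\mathcal E$. The coordinates of $b_t$ are linear in $x_t$, so Lemma 1 and Minkowski's inequality give

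$$
E(b_t'\Sigma^{-1/2}\varepsilon_t)^4\le CE|b_t|^4\le C(E|b_t|^2)^2=C .
$$

Lyapunov's condition holds, and the martingale central limit theorem proves (i).

**Part (ii).** Put $a_t=D_t\operatorname{diag}(G_{ii}^{-1})w$, so that $ED_t'a_t=w$. With $v=J^{-1}w$,

$$
\gamma^2=E(D_tv)'a_t\le(v'Jv)^{1/2}(Ea_t'\Sigma a_t)^{1/2}=\gamma\,(Ea_t'\Sigma a_t)^{1/2}.
$$

The quantity $Ea_t'\Sigma a_t$ is the stated bound.

**Part (iii).** In each case we find $M\ge0$ with $G\ge\Sigma*M$ and $M_{ii}=B_i/\Sigma_{ii}$.

In case (a), take $M=\operatorname{diag}(B_i/\Sigma_{ii})$. In case (b), write $X_t(s_i)=c_i+\sum_k\psi_{ik}\varepsilon_{t-k}(s_i)$ and take $M_{ij}=\sum_k\psi_{ik}\psi_{jk}'$. Then $G_{ij}=c_ic_j'+\Sigma_{ij}M_{ij}$.

In case (c), expand $X_t(s_i)$ in orthonormal Hermite polynomials of the standardized past noise at $s_i$, with coefficients $c_{i\alpha}$. Let $\varrho_{ij}$ be the noise correlation. Mehler's formula gives $G_{ij}=\sum_\alpha\varrho_{ij}^{|\alpha|}c_{i\alpha}c_{j\alpha}'$. Take

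$$
M_{ij}=(\Sigma_{ii}\Sigma_{jj})^{-1/2}\sum_{|\alpha|\ge1}\varrho_{ij}^{|\alpha|-1}c_{i\alpha}c_{j\alpha}',
$$

which is non-negative definite by the Schur product theorem.

Fiedler's inequality states that the entrywise product satisfies $\Sigma^{-1}\circ\Sigma\ge I$. Indeed, $a'(\Sigma^{-1}\circ\Sigma)a=\|\Sigma^{-1/2}\operatorname{diag}(a)\Sigma^{1/2}\|_F^2$, and this is at least the sum $|a|^2$ of the squared eigenvalues. Hence

$$
J\ge(\Sigma^{-1}\circ\Sigma)*M\ge I*M=\operatorname{diag}(B_i/\Sigma_{ii}).
$$

Inserting this in $\gamma^2=\sup_a(2w'a-a'Ja)$ proves (3.1). ∎

*Proof of Corollary 1.* Condition A3 holds with the centred values $Y_t,\dots,Y_{t-p+1}$ as the state, and $m\asymp Nh^d$ by A4. Apply Theorem 1 with $w_i=\omega_i(0,a')'$. Case (b) holds with $B_i=\operatorname{diag}\{0,\Sigma_{ii}R(s_i)\}$, so

$$
\gamma^2\le\sum_i\omega_i^2\,a'R(s_i)^{-1}a .
$$

If $\Sigma$ is diagonal, then $J=\operatorname{diag}(G_{ii}/\Sigma_{ii})$ and equality holds. By A4, $\omega_i=\{K(u_i)+o(1)\}/\{Nh^df(s_0)\}$ uniformly in $i$. This and the continuity of $R$ give (3.2). The weights reproduce linear functions, so Taylor's formula gives the bias. ∎

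### A.3 Proof of Theorem 2

Sums over $t$ run over $T/2<t\le T$. We have $\tau\ge1/T$, and $\tau$ is small when $c_1$ is small.

*Step 1: the weights.* Put $A_t=Z_tZ_t'/T$. Applying the resolvent identity twice gives

$$
W_{t-1}-W_t=W_tA_tW_t+W_tA_tW_{t-1}A_tW_t\ge W_tA_tW_t .
$$

Summing over $t$ yields the deterministic bounds

$$
\sum_tW_tZ_tZ_t'W_t\le TI,\qquad \sum_t\|W_tZ_t\|_F^2\le mT. \tag{A.6}
$$

The matrix $W_tZ_t$ is $\mathcal F_{t-1}$-measurable. Also $W_t$ commutes with $\Pi$ and is the identity on the kernel of $\Pi$.

*Step 2: linearization.* By A5 and the Cauchy–Binet formula, the determinant used to select the pilot sites is bounded below. The interpolation matrix thus has a bounded inverse. By A5 and A8, we can choose $C_1$ so that the event

$$
\mathcal P:\quad \max_i\{|\mu^0-\mu|+|\theta^0-\theta|\}(s_i)\le C_1\sqrt\tau,\qquad \max_i|r^0-r|(s_i)\le C_1\tau
$$

has probability at least $1-\eta/3$. This event is determined by the first half of the sample.

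Put $\iota_{ti}=1\{|V_t(s_i)-r(s_i)|\le2C_1\tau\}$, or zero if there is no threshold. On $\mathcal P$, an observation with $\chi_{ti}=1$ is assigned to the correct regime, and $1-\chi_{ti}\le\iota_{ti}$.

Let $a(u)$ and $b(u)$ be the approximating polynomials of $\mu$ and $\theta$ from A5, minus their pilots, written in the variable $u$. Then $b(0)=\theta(s_0)-\theta^0(s_0)$. Taylor's formula in $\theta$ gives, on $\mathcal P$,

$$
\tilde Y_{ti}=a(u_i)+\tilde Z_{ti}b+\varepsilon_t(s_i)-(1-\chi_{ti})\varepsilon_t(s_i)+R_{ti},
\qquad |R_{ti}|\le C\{\tau\Lambda_t(s_i)+\sqrt\tau\,\iota_{ti}\}. \tag{A.7}
$$

When $\chi_{ti}=0$, this holds with $R_{ti}=-a(u_i)$. For a linear model with zero pilot, (A.7) holds with $\mathcal P$ the whole sample space.

Put $H=\sum_tZ_t'W_tZ_t$. Since $Z_t'W_t=Z_t'W_t\Pi$, the polynomial $a$ drops out. Whenever $H$ is invertible,

$$
H(\hat b-b)=\sum_tZ_t'W_t\varepsilon_t-\sum_tZ_t'W_t\operatorname{diag}(1-\chi_{ti})\varepsilon_t+\sum_tZ_t'W_tR_t. \tag{A.8}
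$$

*Step 3: the right side of (A.8).* The first sum is a martingale. By (A.6), its second moment is

$$
E\operatorname{tr}\Big(\Sigma\sum_tW_tZ_tZ_t'W_t\Big)\le T\operatorname{tr}\Sigma\le CmT\le C(mT\tau)^2 .
$$

The second sum is also a martingale. On $\mathcal P$, the conditional covariance of $\operatorname{diag}(1-\chi_{ti})\varepsilon_t$ has trace at most $C\sum_i\iota_{ti}$. Also $\|W_tZ_t\|_F^2\le C\sum_j\Lambda_t(s_j)^2$. By A6, the second moment of this sum on $\mathcal P$ is at most $CTm^2\tau\le C(mT\tau)^2$.

For the third sum, A6 gives $E(1_{\mathcal P}R_{ti}^2)\le C\tau^2$. By (A.6) and the Cauchy–Schwarz inequality, its second moment on $\mathcal P$ is at most $mT\cdot CmT\tau^2$.

Thus the right side of (A.8) has second moment at most $C(mT\tau)^2$ on $\mathcal P$.

*Step 4: a lower bound for $H$.* Let $\bar Z_t$ have rows $U_t(s_i)'\otimes P(u_i)'$. On $\mathcal P$,

$$
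\|\tilde Z_t-\bar Z_t\|_F^2\le C\sum_i\Lambda_t(s_i)^2(\tau+\iota_{ti}),
$$

and the right side has mean at most $Cm\tau$. By A7, $E\|\hat G_U-G_U\|_F^2\le Cm^2/T$. Fix a small $\epsilon\in(0,1)$. If $c_1$ is small enough, then on $\mathcal P$, outside an event of probability $\eta/3$,

$$
\sum_t\|\tilde Z_t-\bar Z_t\|_F^2\le\epsilon mT,\qquad \|\hat G_U-G_U\|_F\le\epsilon\sqrt m. \tag{A.9}
$$

The constants in the rest of this step depend on neither $\epsilon$ nor $C_1$. Under (A.9), $\operatorname{tr}\hat G_U\le Cm$, and hence $\operatorname{tr}W_T^{-1}\le Cm$.

Take a unit coefficient vector $v$, and let $p_i\in\mathbb R^p$ be the value of its polynomial at $u_i$. By A5, $\sum_i|p_i|^2\ge cm$ and $|p_i|\le C$, so $\sum_i|p_i|\ge cm$. Put $M=\Pi W_T\Pi=W_T-(I-\Pi)$, which satisfies $0\le M\le I$. We have $(W_T)_{ii}\ge1/(W_T^{-1})_{ii}$ and $\operatorname{tr}(I-\Pi)=\dim P$. The Cauchy–Schwarz inequality therefore gives

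$$
\sum_iM_{ii}|p_i|^2\ge\frac{(\sum_i|p_i|)^2}{\operatorname{tr}W_T^{-1}}-C\ge cm-C .
$$

The average of $|M^{1/2}\bar Z_tv|^2$ over $t$ equals $\sum_{i,j}M_{ij}\,p_i'(\hat G_U)_{ij}p_j$. By A7, (A.9) and $\|M\|_F\le\sqrt m$, it is at least

$$
c\sum_iM_{ii}|p_i|^2-C\epsilon m .
$$

Finally, $W_t\ge W_T$, so

$$
v'Hv\ge\sum_t|M^{1/2}\tilde Z_tv|^2\ge\tfrac12\sum_t|M^{1/2}\bar Z_tv|^2-\epsilon mT\ge T(cm-C-C\epsilon m).
$$

We choose $\epsilon$ small, then $C_1$ large, then $c_1$ small. This gives $H\ge cmT\,I$.

Steps 3 and 4 and Chebyshev's inequality show that $|\hat b-b|\le C_2\tau$ with probability at least $1-\eta$. Since $\check\theta(s_0)-\theta(s_0)=\hat b(0)-b(0)$, the first assertion follows.

For the bandwidth (2.5), the condition $N\ge T^{d/(2\beta)}$ gives $\min(C_0^d,c_0T)\le Nh^d\le c_0T$. By A5, the restrictions on $m$ and $h$ hold for suitable $C_0,c_0$ and large $T$. Substitution gives $\tau\le C\tau_{NT}$. ∎

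### A.4 Proof of Theorem 3

It suffices to prove the bound separately for the two terms of $\tau_{NT}$. We use the two-point method. If two laws, or two mixtures of laws, are within total variation distance $1/4$, then the errors of any test between them average at least $3/8$.

*First term.* Take the noise covariance to be $I$, and put $h=C(NT)^{-1/(2\beta+d)}$. Compare $\phi=0$ with $\phi(s)=ch^\beta\psi\{(s-s_0)/h\}$, where $\psi$ is a smooth function supported in the unit ball with $\psi(0)=1$. Both models lie in $\mathcal M$ for small $c$. The Kullback–Leibler divergence is at most

$$
CT\sum_i\phi(s_i)^2\le Cc^2NTh^{2\beta+d}=C'c^2 .
$$

Pinsker's inequality gives the bound.

*Second term.* We compare the constant coefficients $0$ and $c/T$. Put $n=T+1$ and $k=4n$. Under both hypotheses, draw the noise covariance as $I+\Xi\Xi'/k$, where $\Xi$ is an $N\times k$ standard Gaussian matrix. By the chi-squared tail bound, some diagonal entry exceeds 5 with probability at most $Ne^{-0.8k}$. This is below $1/8$ because $N\le e^T$. It therefore suffices to show that the two mixtures are within total variation distance $1/4$.

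Let $\mathbf Y$ be the $n\times N$ data matrix, including time 0. Let $Q_\phi$ be lower bidiagonal, with diagonal $(\sqrt{1-\phi^2},1,\dots,1)$ and subdiagonal entries $-\phi$. Then

$$
Q_\phi\mathbf Y=\mathbf F\,\Xi'/\sqrt k+\mathbf E,
$$

where $\mathbf F$ and $\mathbf E$ are standard Gaussian matrices, independent of each other and of $\Xi$. Put $W=\mathbf F\mathbf F'/k$. Given $\mathbf F$, the columns of $\mathbf Y$ are i.i.d. $N(0,M_\phi)$, where

$$
M_\phi=Q_\phi^{-1}(I+W)(Q_\phi^{-1})'.
$$

Whatever $N$ is, the distance between the mixtures is thus at most the distance between the laws of $M_0$ and $M_{c/T}$.

The density $p_W$ of $W$ is proportional to $(\det W)^{(k-n-1)/2}e^{-k\operatorname{tr}W/2}$ on the positive definite cone. Its extension by zero is continuously differentiable. The density of $M_\phi$ at $M$ is

$$
p_W(Q_\phi MQ_\phi'-I)\,|\det Q_\phi|^{n+1}.
$$

Let $H$ be the symmetric part of $(\partial_\phi Q_\phi)Q_\phi^{-1}$. For $|\phi|\le1/2$ we have $\|H\|_F^2\le Cn$. Differentiation shows that the score for $\phi$ is

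$$
(k-n-1)\operatorname{tr}(HW^{-1})-k\operatorname{tr}(HW).
$$

Both terms have mean $k\operatorname{tr}H$. By the Wishart and inverse Wishart moment formulas (von Rosen, 1988), their variances are, respectively,

$$
\frac{2k^2\{(\operatorname{tr}H)^2+(k-n-1)\|H\|_F^2\}}{(k-n)(k-n-3)}\qquad\text{and}\qquad 2k\|H\|_F^2 .
$$

Both are $O(n^2)$, so the score has mean absolute value at most $Cn$. Integrating over $0\le\phi\le c/T$ bounds the total variation distance by $Cnc/T$. This is at most $1/4$ for small $c$. ∎
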